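# A Short Inductive Proof for the Dynamic Hungarian Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short, self-contained proof of the guarantees of the dynamic Hungarian algorithm of Mills-Tettey, Stentz and Dias. The algorithm takes an optimal assignment for a real $n\times n$ cost matrix, together with dual variables that certify it. After $k$ changes of rows, columns or single entries, it restores optimality in $O(kn^2)$ operations. The original proof cites the analysis of a stage of the Hungarian algorithm. We replace that analysis by one induction: set a column aside, recurse, and give the column to one of two rows that are tied for it. The induction uses no alternating paths or trees. A direct comparison shows that the recursion reproduces the original algorithm.

## 1 Introduction

The assignment problem asks for the cheapest way to give $n$ jobs to $n$ workers, one job each. The Hungarian algorithm [4, 7] solves it in $n$ stages, each of which enlarges a partial assignment by one pair. When a few costs change, most of this work can be kept. Mills-Tettey, Stentz and Dias [5] showed that $k$ changed rows, columns or entries can be absorbed in at most $k$ stages, provided the dual variables of the old solution are available. Their main result is that this *dynamic Hungarian algorithm* returns an optimal assignment in $O(kn^2)$ operations [5, Theorems 2 and 3].

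The difficulty in this result lies in the stage, whose correctness and cost are quoted in [5] from textbooks. The usual analysis maintains a forest of alternating paths and shows that adjusting the dual variables preserves both the forest and the matching.

This paper uses a simpler observation. Suppose that an unassigned worker and the present holder of a job are tied as the cheapest candidates for it. Remove the job, so that both workers are unassigned, and enlarge the remaining assignment recursively. The recursion favors all unassigned workers equally, so the two remain tied and cheapest. It uses only one unassigned worker, so one of the two is left to take the job.

This observation is Lemma 1. With it we prove the result of [5] in full, for all three kinds of change and every way of breaking ties, without assuming any theorem on matchings, shortest paths or linear programming. The algorithm and its bound are known. Our contribution is the proof.

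## 2 Background

### 2.1 Terminology and Notation

Let $C=(c_{ij})$ be a real $n\times n$ matrix. As in [5], a missing edge may be represented by a large cost. A *line* is a row or a column. A *matching* $M$ is a set of entries, no two in a line, and it is *complete* if $|M|=n$. A row and a column joined by $M$ are *mates*. A line without a mate is *exposed*.

Rows carry dual variables $\alpha_i$ and columns carry dual variables $\beta_j$. The *reduced costs* are
$$r_{ij}=c_{ij}-\alpha_i-\beta_j .$$
They are evaluated when needed and are not stored. To *reset* a line is to change its dual variable so that its least reduced cost becomes zero. For column $j$, this means setting $\beta_j=\min_i(c_{ij}-\alpha_i)$. A reset takes $O(n)$ operations and affects no reduced cost outside the line. Throughout, we count arithmetic operations and comparisons at unit cost.

A state $(M,\alpha,\beta)$ is *valid on a set $J$ of columns* if $M$ uses only columns of $J$, all reduced costs in those columns are nonnegative, and those on $M$ are zero. It is *valid* if this holds with $J$ the set of all columns.

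### 2.2 Hungarian Algorithm

The Hungarian algorithm starts from a valid state with $M=\emptyset$ and performs $n$ stages. Figure 1 restates the stage of [5, Fig. 3], with the trees grown one edge at a time. We assume nothing about its behavior.

> **Stage:** Let $I^*$ be the set of exposed rows and let $J^*=\emptyset$. Repeat the following round.
>
> 1. Let $\theta=\frac12\min\{r_{ij}: i\in I^*,\ j\notin J^*\}$. If $\theta>0$, add $\theta$ to $\alpha_i$ for $i\in I^*$ and to $\beta_j$ for $j\notin J^*$, and subtract $\theta$ from every other dual variable.
> 2. Choose $i\in I^*$ and $j\notin J^*$ with $r_{ij}=0$. Call $i$ the *parent* of $j$.
> 3. If $j$ has a mate $h$, add $j$ to $J^*$ and $h$ to $I^*$. Otherwise, follow parents and mates alternately from $j$ back to an exposed row, match each column on this path to its parent, and stop.

Figure 1: A Stage of the Hungarian Algorithm

### 2.3 Related Work

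**2.3.1 Repairing an assignment.** Toroslu and Üçoluk [12] showed that one stage suffices when a row and a column are added, and Volgenant [13] pointed out that such a result was already in the literature. The algorithm of [5] extends this to changed costs. Morita et al. [6] treat changes around one vertex of a graph with $m$ edges in $O(m+n\log n)$ time, using Dijkstra's algorithm.

**2.3.2 Proofs for a stage.** The proofs we know take one of two routes. The first grows alternating trees [9]; Peyré [10] gives a compact recent account. This route must establish that:

- every reached row has an alternating path to a root;
- a matched pair lies wholly inside or wholly outside the trees;
- the dual adjustment preserves feasibility, the matched edges and the tree edges;
- flipping a path gives a larger matching.

A recent formal verification, for an implementation with priority queues, reports eight invariants for this search [1]. The second route treats the stage as a shortest path problem [2, 3, 11]. It needs the correctness of Dijkstra's algorithm, a rule for turning distances into dual variables, and the same flipping argument. Lemma 1 needs none of these statements.

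Several of our ingredients are old. Shifting rows while watching the extreme entries of columns goes back to Jacobi (see [8]). Shortest path codes such as [3] postpone dual updates until the search has ended. Rematching as a recursion unwinds is familiar from depth-first search for unweighted matchings. The bookkeeping in Theorem 3 is the standard slack technique [9], and Theorem 1 is the classical optimality certificate. We have not found the induction of Lemma 1 in the literature.

## 3 The Assignment Problem with Changing Costs

We are given a valid state with a complete matching, such as the Hungarian algorithm leaves behind, and a list of $k$ changes. Each change replaces a row, a column or a single entry of $C$. The goal is a valid state with a complete matching for the new costs.

Figure 2 gives our recursive form of a stage. A stage is one call of Augment on the set of all columns.

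> **Augment($J$):**
>
> 1. Choose an exposed row $i$ and a column $j\in J$ with the least reduced cost, $\delta=r_{ij}$. Add $\delta$ to the dual variable of every exposed row.
> 2. If $j$ is exposed, match it to $i$ and return.
> 3. Otherwise, unmatch $j$ from its mate $h$ and call Augment($J\setminus\{j\}$).
> 4. Reset column $j$. Match it to $h$ if $h$ is exposed, and to $i$ otherwise.

Figure 2: A Stage in Recursive Form

Figure 3 gives the dynamic algorithm. Changes are entered into the matrix one at a time, as the initialization reaches them.

> **Dynamic Hungarian:**
>
> **Input:** A cost matrix, a valid state with a complete matching, and $k$ changes.
>
> **Output:** A valid state with a complete matching for the changed costs.
>
> 1. For each change in turn, enter the new costs and let $L$ be the changed line. For a single entry, $L$ may be either line through it.
>
>    (a) Reset $L$ if it was replaced as a whole or contains a negative reduced cost.
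>
>    (b) Remove the matched entry of $L$ from $M$, if there is one, provided that $L$ was replaced as a whole or that this entry now has nonzero reduced cost.
> 2. Perform one stage for each entry removed from $M$.

Figure 3: The Dynamic Hungarian Algorithm

This is the algorithm of [5, Fig. 6] with its cases merged. For whole lines the two rules are identical. For a single entry, changed in a valid state, Figure 3 acts as follows, exactly as [5] prescribes.

- An increase causes no reset, and it removes the entry from $M$ if it was matched.
- A decrease that leaves the reduced cost nonnegative concerns an unmatched entry, and nothing is done.
- Any other decrease causes a reset, which makes this entry the only zero of $L$. The matched entry of $L$ is then removed unless it is this entry.

## 4 Example

Start with $\alpha=\beta=0$ and the diagonal matching, and replace the first row:
$$\begin{pmatrix}0&4&4\\5&0&3\\1&2&0\end{pmatrix}\longrightarrow\begin{pmatrix}7&1&2\\5&0&3\\1&2&0\end{pmatrix}.$$
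The initialization sets $\alpha_1=1$ and removes $(1,1)$ from the matching. Three calls follow.

| $J$ | Exposed rows | $(i,j)$ | $\delta$ | $\alpha$ after step 1 | $h$ |
|---|---|---|---|---|---|
| $\{1,2,3\}$ | 1 | $(1,2)$ | 0 | $(1,0,0)$ | 2 |
| $\{1,3\}$ | 1, 2 | $(1,3)$ | 1 | $(2,1,0)$ | 3 |
| $\{1\}$ | 1, 2, 3 | $(3,1)$ | 1 | $(3,2,1)$ | none |

The last call gives column 1 to row 3. The second call resets $\beta_3$ to $-1$ and finds row 3 taken, so it gives column 3 to row 1. The first call resets $\beta_2$ to $-2$ and returns column 2 to row 2. The new matching costs $2+0+1=3$, which is the sum of the dual variables.

## 5 Proofs

**Theorem 1.** *A complete matching in a valid state is optimal.*

**Proof.** Any complete matching $N$ costs $\sum_i\alpha_i+\sum_j\beta_j+\sum_{(i,j)\in N}r_{ij}$. The last sum is nonnegative, and it is zero for the matching of the state. ∎

**Lemma 1.** *Suppose that the state is valid on $J$, and that some row and some column of $J$ are exposed. Then Augment($J$) terminates, and:*

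*(a) the final state is valid on $J$;*

*(b) the matched rows are the previously matched rows and exactly one more;*

*(c) the $\alpha$'s of the initially exposed rows all rise by the same amount, and no $\alpha$ rises by more.*

**Proof.** We use induction on $|J|$. Step 1 lowers the reduced costs of the exposed rows by $\delta\ge0$, their minimum over $J$, and leaves the matched rows alone. The state therefore stays valid on $J$, and now $r_{ij}=0$. If $j$ is exposed, all three claims follow.

Otherwise $r_{ij}=r_{hj}=0$, so rows $i$ and $h$ both attain the least reduced cost of column $j$. Once $j$ is unmatched, both rows are exposed. The state is valid on $J\setminus\{j\}$, which still contains an exposed column, so the induction hypothesis applies to the recursive call.

By (c), that call lowers $r_{ij}$ and $r_{hj}$ equally, and lowers no entry of column $j$ by more. Both rows thus still attain the minimum of the column, and the reset makes the column nonnegative with
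$$r_{ij}=r_{hj}=0. \tag{1}$$
By (b), the call has matched at most one of $h$ and $i$. Step 4 therefore gives $j$ to an exposed row at reduced cost zero, which proves (a).

Row $h$ ends up matched, the other previously matched rows stay matched, and $M$ has grown by one entry. This proves (b). Finally, the initially exposed rows receive the largest rise both in step 1 and in the recursive call, which proves (c). ∎

Lemma 1 is all that the recursive form requires. The next lemma only translates it to the iterative wording of [5].

**Lemma 2.** *From a valid state with an incomplete matching, every run of Stage ends with the same matching and reduced costs as some run of Augment on all columns.*

**Proof.** Adding $\theta$ to every $\alpha$ and subtracting it from every $\beta$ changes no reduced cost. We may therefore read the adjustment in Stage as adding $2\theta$ to $\alpha$ on $I^*$ and subtracting $2\theta$ from $\beta$ on $J^*$.

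Let successive calls of Augment make the choices $(i,j)$ of successive rounds of Stage. Round by round, $I^*$ is the set of exposed rows in Augment, $J^*$ is the complement of $J$, and $2\theta=\delta$. Hence the two runs end their searches together, with the same $\alpha$ and the same $\beta$ outside $J^*$. For $j\in J^*$ with old mate $h$, Stage keeps $r_{hj}=0$, and Augment restores this by (1). So $\beta_j$ agrees as well.

The deepest call matches the last column to its parent. On the way back, each column returns to its old mate unless that row has been taken, in which case it goes to its parent. The columns that change hands are thus the last column, the old column of its parent, and so on back to an initially exposed row. This is the path in Figure 1. ∎

An implementation of [5] may flip a different augmenting path of zeros at the end of its search. This leaves the dual variables unchanged and again gives a valid state with one more matched entry, which is all that we use below.

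**Theorem 2.** *Given a real cost matrix, a valid state with a complete matching, and any $k$ changes of rows, columns or entries, the dynamic Hungarian algorithm ends in a valid state whose matching is complete and optimal for the changed costs. This holds for either form of the stage and for all choices the algorithm makes.*

**Proof.** Processing a change affects only reduced costs in $L$. Step 1(a) leaves them nonnegative, and step 1(b) leaves no matched entry of $L$ with nonzero reduced cost. The state is therefore valid after each change. By Lemmas 1 and 2, each stage keeps the state valid and adds one entry to $M$. There is one stage for each removed entry, so the final matching is complete. It is optimal by Theorem 1. ∎

**Theorem 3.** *Under the assumptions of Theorem 2, the algorithm can be carried out in $O(kn^2)$ operations, with either form of the stage.*

**Proof.** Each change takes $O(n)$ operations and removes at most one entry from $M$. It suffices to perform a stage in $O(n^2)$ operations.

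For each column of $J$, record an exposed row of least reduced cost. These records take $O(n^2)$ operations to set up. Step 1 of Augment shifts all exposed rows equally and so leaves the records correct. When $h$ becomes exposed, one comparison per column updates them. With these records, each of the at most $n$ nested calls does $O(n)$ work of its own.

The same records serve Stage, whose rounds correspond to the calls. Each round takes $O(n)$ operations, as does the final flip. ∎

## 6 Conclusions

We have proved that the dynamic Hungarian algorithm repairs an optimal assignment, given with its dual variables, in $O(kn^2)$ operations after $k$ changes. The analysis of a stage comes down to two facts about a recursive call: it preserves a tie between two exposed rows, and it uses at most one of them. The output is again a valid state, so repairs can be repeated indefinitely. Starting instead from the empty matching and resetting every column, $n$ applications of Lemma 1 also prove the correctness of the ordinary Hungarian algorithm, with its $O(n^3)$ bound.
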